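# Both Factors Count: The Sharp Rank–Sparsity Tradeoff of Ternary SVD for Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary SVD (TSVD) approximates an $M\times N$ matrix by $U\operatorname{diag}(S)V$, where $U$ and $V$ have entries in $\{\pm1,0\}$. We ask whether the second ternary factor is worth anything. Writing a matrix in base 3 already gives a TSVD with one trivial factor, and we know of no published guarantee that beats it.

We prove that both factors can be used to their full capacity, on every matrix and at every fixed non-zero rate $r\le 2/3$. For bounded aspect ratio and $1\ll\ln(1/\epsilon)\ll N$, the worst-case rank needed for relative error $\epsilon$ is
$$(1+o(1))\,\frac{MN}{M+N}\cdot\frac{\ln(1/\epsilon)}{h(r)},$$
in both the Frobenius and the operator norm. Here $h(r)$ is the entropy of a ternary symbol with non-zero rate $r$. For square matrices at $r=2/3$, this halves the rank of the base 3 expansion. We also obtain the sharp rank of lossless TSVD for matrices of long integers. The proof shows existence and does not give an efficient algorithm.

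## 1 Introduction

Chen et al. (2023) proposed TSVD to replace most multiplications in a linear layer by additions. The same form was studied earlier as the semidiscrete decomposition (O'Leary and Peleg 1983; Kolda and O'Leary 2000), and it has recently been applied to language models (Reddy 2026). Its cost is set by the rank $K$ and by the fraction $r$ of non-zero entries in its factors.

The existing analyses fall into two groups. The first studies greedy algorithms. Kolda and O'Leary (2000) and Reddy (2026) remove a fraction $1/(MN)$ of the squared error per component. Chen et al. (2023) remove a fraction $\cos^2(2\theta)/\min(M,N)$, provided that the singular vectors can be ternarized within an angle $\theta<\pi/4$. For sign factors, Riasanovsky and El Kazdadi (2024) observe exponential decay experimentally. The second group fixes a codebook as one factor and stores the matrix in the remaining factors (Lupanov 1956; Müller, Gäde and Bereyhi 2021).

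For an $N\times N$ matrix, none of these guarantees improves on the rank $N\log_3(1/\epsilon)$ of plain digit expansion. Counting leaves room for half of that. To reach it, almost every entry of both factors must carry independent information, although only their product is observed. We show that this is possible. Our contributions are:

- We determine the leading term of the worst-case TSVD rank at every fixed non-zero rate. This gives the optimal tradeoff between multiplications and additions.
- We show that, to leading order, no matrix is harder than the Laplace random matrices used as a benchmark by Chen et al. (2023).
- We determine the corresponding rank for exact representation of integer matrices.

## 2 Preliminary

### 2.1 TSVD and Its Cost

Throughout, $M\le N\le AM$ for a fixed $A$, and $D=MN$. A TSVD of rank $K$ consists of $U\in\{\pm1,0\}^{M\times K}$, $S\in\mathbb R^K$ and $V\in\{\pm1,0\}^{K\times N}$. It has *non-zero rate at most $r$* if $U$ and $V$ together have at most $rK(M+N)$ non-zero entries. Applying it to a vector then takes $K$ multiplications and at most $rK(M+N)$ additions.

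Let $K_r(W,\epsilon)$ be the least rank of such a TSVD with
$$\|W-U\operatorname{diag}(S)V\|\le\epsilon\|W\|.$$
All statements about $K_r$ hold for both the Frobenius norm $\|\cdot\|_F$ and the operator norm $\|\cdot\|_2$. Zero components are allowed. Hence appending $J$ arbitrary components while keeping the rate at most $r$ costs at most $\lceil J/r\rceil$ in rank.

### 2.2 Digit Expansion

Let $\operatorname{trk}X$ be the least rank of an exact TSVD of $X$, with no constraint on $r$. It is subadditive and invariant under non-zero scaling. Suppose that an integer matrix $X$ has $m$ non-zero rows, or $m$ non-zero columns, and entries bounded by $\Lambda$. Balanced ternary expansion gives
$$\operatorname{trk}X\le m\lceil\log_3(2\Lambda+1)\rceil.\tag{1}$$
For a real matrix with entries of comparable size, rounding and (1) give rank $M(\log_3(1/\epsilon)+O(1))$ at Frobenius error $\epsilon$.

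### 2.3 Random Ternary Factors

Let $\pi_r$ be the law with mass $1-r$ at $0$ and mass $r/2$ at each of $\pm1$. Its entropy is
$$h(r)=r\ln\frac2r+(1-r)\ln\frac1{1-r},$$
which increases on $(0,2/3]$ up to $\ln3$. We write $H$ for Shannon entropy in nats, and $\lfloor X\rceil$ for entrywise rounding to integers, with ties toward zero. Put
$$k=\left\lceil\frac{MN}{h(r)(M+N)}\right\rceil .$$
Thus $k$ components with independent $\pi_r$ entries hold about one nat per entry of $W$.

## 3 Rank of Ternary SVD

Our main result is the following (proved in section S1.3).

**Theorem 1.** *Fix $A\ge1$, $r\in(0,2/3]$ and $\eta>0$. There is $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$, all $M\le N\le AM$ and every $W\in\mathbb R^{M\times N}$,*
$$K_r(W,\epsilon)\le(1+\eta)\,\frac{MN\ln(1/\epsilon)}{h(r)(M+N)}.$$

A standard volume count gives the converse (section S1.1).

**Theorem 2.** *Fix $r\in(0,2/3]$. Let $W$ have independent entries from a fixed centered law with bounded density and finite fourth moment. There is $C$, depending only on that law, such that*
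$$K_r(W,\epsilon)\ge\frac{MN\,(\ln(1/\epsilon)-C)}{h(r)(M+N)+\ln(1/\epsilon)}$$
*with probability tending to 1 as $N\to\infty$, uniformly in $\epsilon\in(0,1)$.*

**Corollary 1.** *If $\epsilon\to0$ and $\ln(1/\epsilon)=o(N)$, then*
$$\max_WK_r(W,\epsilon)=(1+o(1))\,\frac{MN\ln(1/\epsilon)}{h(r)(M+N)}.$$
*Laplace and Gaussian matrices attain this leading term with high probability.*

**Remark 1.** If either factor is fixed in advance, the count in section S1.1 gives $K\ge(1-o(1))M\log_3(1/\epsilon)$. So the gain over digit expansion requires both factors to depend on $W$.

**Remark 2.** The construction also works with $\pi_1$, and each of its auxiliary ternary components is a sum of four sign components. Hence every matrix has a signed cut decomposition, in the sense of Riasanovsky and El Kazdadi (2024), of error $\epsilon$ and width $(1+o(1))\frac{MN}{M+N}\log_2(1/\epsilon)$.

### 3.1 Scales that Expose Both Factors

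We first look for a fixed $S$ under which random factors lose almost no entropy. A *design of length $L\in\mathbb N$* is a vector $S\in\mathbb R^{Lk}$ of Euclidean norm at most $e^L$. Its *output* is $X=U\operatorname{diag}(S)V$, where $U,V$ have independent $\pi_r$ entries. Its *efficiency* is $H(\lfloor X\rceil)/(LD)$.

Efficiency near 1 means two things at once. The rounded output keeps nearly all the entropy of the factors, and it has nearly the largest entropy possible for entries of its size.

**Theorem 3.** *Fix $A$, $r\in(0,1]$, $\delta\in(0,1)$ and $L_0$. There are $L_1,N_0$ such that, whenever $N\ge N_0$, some design of length $L\in[L_0,L_1]$ has efficiency at least $1-\delta$.*

The proof (section S1.2) repeatedly replaces a design $S$ of length $L$ by one of the form
$$(qS+S',\ S),\qquad q\approx e^L .$$
The two copies of $S$ fill the high and the low digits. The perturbation $S'$ writes into the low digits some of the entropy that the first copy failed to expose. Each doubling gains a fixed amount of efficiency, independent of the dimension.

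The idea that lost entropy must reappear as growth under convolution comes from Hochman (2014). Repeated extraction of leftover entropy is due to Wigderson and Zuckerman (1999). We need a growth estimate that is uniform in the dimension, and we obtain it from the row and column symmetries of TSVD.

### 3.2 Transition of an Arbitrary Matrix

An output with nearly full entropy may still miss almost all matrices, and in particular the given one. To reach every $W$, we draw a bounded number of random matrices $\Theta_g$ and repeat the following round.

1. Make the entries of the residual bounded, using $O(N)$ components.
2. Rescale the residual and add a suitable $\Theta_g$, so that it has nearly full entropy modulo a prime $q$.
3. Add a few sparse components to this target and to the output of the design, making both almost uniform modulo $q$.
4. Couple the two, and correct the carries by (1).

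Each round gains almost $L$ nats of precision. Since the same $\Theta_g$ serve all rounds, each is removed only once, at the end, with its coefficients collected into $S$.

### 3.3 Choice of $r$

For square matrices, Corollary 1 gives the following leading coefficients.

| Method | multiplications / $N\ln(1/\epsilon)$ | additions / $N^2\ln(1/\epsilon)$ |
|---|---|---|
| digit expansion, uniform digits | 0.910 | 0.607 |
| optimal TSVD, $r=2/3$ | 0.455 | 0.607 |
| optimal TSVD, $r=0.29$ | 0.623 | 0.361 |
| optimal TSVD, $r=0.1$ | 1.268 | 0.254 |

For optimal TSVD the last column is $r/h(r)$, which decreases to zero as $r\to0$. Therefore, when a multiplication costs a fixed number of additions, no fixed $r$ is asymptotically optimal. The stable optimum $r\approx0.29$ reported by Chen et al. (2023) for their algorithm is not an asymptotic optimum of the format.

### 3.4 Lossless TSVD

For integer weights the error can be removed entirely (section S1.4).

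**Corollary 2.** *Fix $A$ and $r\in(0,2/3]$, and let $\ln N\ll\ln\Lambda\ll N$. Every integer matrix with entries bounded by $\Lambda$ equals $U\operatorname{diag}(S)V$ for a TSVD with integer $S$, non-zero rate at most $r$, and rank*
$$(1+o(1))\,\frac{MN\ln\Lambda}{h(r)(M+N)}.$$
*The leading constant is optimal even if $S$ may be real.*

## 4 Conclusion and Discussion

At high precision, every matrix has a TSVD whose factors, once entropy coded, take $(1+o(1))\log_2(1/\epsilon)$ bits per weight. This holds at every fixed $r$, so sparsity trades additions for multiplications with no leading-order penalty in the storage of $U$ and $V$.

Two limitations remain. First, the proof gives no efficient algorithm, and its $\epsilon_0$ is far below practical tolerances. The table describes a limit of the format and is not a prediction at 1% error. Second, when $\ln(1/\epsilon)$ is comparable to $N$, the digits of $S$ matter too. There Theorems 1 and 2, with the trivial bound $K\le MN$, determine the rank only within a factor $2+o(1)$.

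### 4.1 Connection with Tensor Rank

Put $t=\ln(1/\epsilon)/h(r)$. The lower bound is then essentially $MNt/(M+N+t)$, the asymptotic generic rank of an $M\times N\times t$ tensor (Lickteig 1985). In this analogy, the third mode indexes the digits of $W$.

The general passage from generic to maximal rank loses a factor of two (Blekherman and Teitler 2015), which here would erase the whole gain. Buczyński and Michałek (2026) obtain the asymptotic maximal rank of three-way tensors using tangent spaces. Ternary factors have no tangent spaces, and their digits interact through carries, so those arguments do not apply here. We conjecture that $MNt/(M+N+t)$ remains the leading term when $t$ is comparable to $N$.

---

# Supplemental Materials

## S1 Proof

For each large integer $L$, fix an odd prime $q\in[e^L/4,e^L/2]$. Write $\mathbb G=\mathbb Z_q^{M\times N}$ and $[X]=\lfloor X\rceil\bmod q$. Residues are lifted to integers in $(-q/2,q/2)$ when needed.

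For a random matrix put $\operatorname{rms}X=(\mathbb E\|X\|_F^2/D)^{1/2}$. For $Z$ in a finite abelian group of order $n$, its *deficiency* given $Y$ is $\operatorname{def}(Z\mid Y)=\ln n-H(Z\mid Y)$. Deficiency does not increase when we add an independent variable or apply a surjective homomorphism.

We use four known facts.

**(F1)** An integer random matrix satisfies $H(Z)\le D(2+\ln(1+\operatorname{rms}Z))$, by the maximum entropy bound for a given second moment. Applying this to the quotient by $q$ shows that $H([X])\ge H(\lfloor X\rceil)-O(D)$ whenever $\operatorname{rms}X\le e^L$.

**(F2)** (Kaimanovich and Vershik 1983.) For independent $Q,T,T'$ in a finite abelian group,
$$H(Q+T+T')-H(Q+T)\le H(Q+T')-H(Q).$$

**(F3)** (Marton 1986.) Any random $Z\in\mathbb G$ can be coupled with a uniform element of $\mathbb G$ so that the expected number of differing entries is at most $\sqrt{D\operatorname{def}(Z)/2}$.

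**(F4)** (Grothendieck's inequality; Krivine 1979.) If $x_i,y_j$ are vectors of norm at most 1, then the matrix $(\langle x_i,y_j\rangle)$ equals $2\,\mathbb E[uv^\top]$ for some random pair of sign vectors $(u,v)$.

### S1.1 Proof of Theorem 2

Let $\sigma^2$ be the variance of an entry, and put $R=3\sigma\sqrt D$. With probability tending to 1, $\|W\|_2\le3\sigma\sqrt N$ (Yin, Bai and Krishnaiah 1988). On this event $\|W\|_F\le R$, and relative error $\epsilon$ in either norm implies Frobenius error at most $\epsilon R$.

Fix $K\le D$. Since $r/2\le1-r$, each pair $(U,V)$ of rate at most $r$ has probability at least $e^{-h(r)K(M+N)}$ under independent $\pi_r$ entries. So there are at most $e^{h(r)K(M+N)}$ such pairs.

For each pair, the matrices $U\operatorname{diag}(S)V$ lie in a subspace of dimension $K$. The points of norm at most $R$ within distance $\epsilon R$ of this subspace lie in the ellipsoid
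$$\|x_\parallel\|^2+\epsilon^{-2}\|x_\perp\|^2\le2R^2 .$$
Its volume is at most $(36\pi e\sigma^2)^{D/2}\epsilon^{D-K}$. As the entry density is bounded, $W$ lies in one of these ellipsoids with probability at most
$$\exp\Big(C'D-D\ln\tfrac1\epsilon+K\big(h(r)(M+N)+\ln\tfrac1\epsilon\big)\Big).$$
With $C=C'+1$, this is at most $e^{-D}$ for the largest integer $K$ below the stated bound. Smaller ranks are covered by padding. ∎

### S1.2 Proof of Theorem 3

In this subsection, constants may depend on $A,r,\delta$, but never on $L$ or $N$. We always take $N$ large in terms of $L$.

The first lemma bounds a dependent sum by independent ones. Its middle step is a many-summand form of the improved Ruzsa triangle inequality of Green, Manners and Tao (2023, Lemma 1.1).

**Lemma 1.** *Let $Q,T_1,\dots,T_m$ take values in $\mathbb G$. The pairs $(T_i,Y_i)$ may depend on one another arbitrarily, but are jointly independent of $Q$. Suppose that $H(Q-T_i\mid Y_i)\le H(Q)+\Delta$ for all $i$. Then for every integer $t\ge1$,*
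$$H\Big(\sum_iT_i\,\Big|\,Y_1,\dots,Y_m\Big)\le H(Q)+mt\Delta+\frac mt\ln|\mathbb G|.$$

*Proof.* Let $f_i(n)$ be the entropy of a sum of $n$ independent copies of $T_i$, given their copies of $Y_i$. Since $0\le f_i\le\ln|\mathbb G|$, some $0\le n_i<t$ satisfies $f_i(n_i+1)-f_i(n_i)\le t^{-1}\ln|\mathbb G|$.

Let $Z_i$ be a sum of $n_i$ fresh independent copies. Write $H'$ for entropy given all the $Y_i$ and all their fresh copies. Then $H'(Z_i)=f_i(n_i)$ and $H'(T_i+Z_i)\le f_i(n_i+1)$.

The variables $T_i+Z_i$, together with $\sum_i Z_i$, determine $\sum_i T_i$. Hence
$$\begin{aligned}\sum_iH'(T_i+Z_i)+H'\Big(\sum_iZ_i\Big)&\ge H'\Big(\sum_iT_i\Big)+H'\big((T_i+Z_i)_i\mid T_1,\dots,T_m\big)\\&=H'\Big(\sum_iT_i\Big)+\sum_iH'(Z_i).\end{aligned}$$
Finally, repeated use of (F2) gives $H'(\sum_i Z_i)\le H'(Q-\sum_i Z_i)\le H(Q)+mt\Delta$. ∎

The second lemma turns unexposed entropy into an almost uniform corner of the matrix. The collision argument is that of the leftover hash lemma (Impagliazzo, Levin and Luby 1989).

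**Lemma 2.** *There are constants $c,C,G$ with the following property. Let $S$ be a design of length $L$ and efficiency at most $1-\delta$. Put $Y=\lfloor U\operatorname{diag}(S)V\rceil$ and $p=\lfloor cN\rfloor\le M$. Then there is $S'$ with $\|S'\|\le e^L$ such that the top left $p\times p$ corner $Z$ of $[U\operatorname{diag}(S')V]$ satisfies*
$$\operatorname{def}(Z^1+\dots+Z^G\mid Y^1,\dots,Y^G)\le p^2(\delta L/16+C),$$
*where the $(Z^g,Y^g)$ are independent copies of $(Z,Y)$.*

*Proof.* Let $K=Lk$, and note that $k$ is of order $N$. Choose constants $\tau\in(0,1)$ and $\theta\in(0,2/3)$ with $\tau k\le\delta M/4$ and $h(\theta)\le\tau/4$. Then choose $c$ so that
$$p\le\min\{M,\ \tau k/4,\ \theta k/2,\ \delta D/(9k)\}.$$

*Step 1: many rows keep their entropy.* Since $H(U,V)\ge LD$, we have $H(U,V\mid Y)\ge\delta LD$. Assume that $H(U\mid Y)\ge\delta LD/2$. Otherwise the same holds for $V$, and we transpose the argument.

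Let $a_i$ be the rows of $U$, let $B=(b_1,\dots,b_p)$ be the first $p$ columns of $V$, and put $\mathcal F_i=(a_1,\dots,a_{i-1},B,Y)$. Swapping two rows of $U$ only swaps the same rows of $Y$. Therefore
$$H(a_{i+1}\mid\mathcal F_{i+1})\le H(a_{i+1}\mid\mathcal F_i)=H(a_i\mid\mathcal F_i).$$
These entropies sum to at least $\delta LD/2-pK\ln3$, and the first $p$ sum to at most $pK\ln3$. So for $i\le p$,
$$H(a_i\mid\mathcal F_i)\ge\frac{\delta LD/2-2pK\ln3}{N}\ge\tau K.\tag{S1}$$

*Step 2: $B$ is regular.* Call $B$ *regular* if the following holds for every set $J$ of at least $\theta K$ coordinates. For all but at most $p/L$ indices $j$, the restriction $b_j|_J$ has squared distance at least $r\theta K/4$ from the span of $b_1|_J,\dots,b_{j-1}|_J$.

Fix $J$ and the earlier columns. The squared distance is the quadratic form of a projection of rank $\nu\ge\theta K/2$. It has mean $r\nu$ and variance at most $2r\nu$. By Chebyshev's inequality, index $j$ fails with conditional probability at most $C/K$. Thus $B$ is irregular with probability at most $2^K2^p(C/K)^{p/L}$. For fixed $L$, this tends to zero as $N\to\infty$.

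*Step 3: good rows.* Let $\chi_i$ indicate that $B$ is regular and that the realized $a_i$ has probability at most $e^{-\tau K/2}$ given $\mathcal F_i$. Let $\beta$ be the probability of the second condition alone. At most $e^{\tau K/2}$ values violate it, so
$$H(a_i\mid\mathcal F_i)\le\ln2+\tau K/2+\beta K\ln3 .$$
By (S1) and Step 2, $\Pr(\chi_i=1)\ge\tau/3$ for $i\le p$.

*Step 4: hashing.* Draw $S'$ with independent $\mathcal N(0,q^2/K)$ entries. Fix a value of $\mathcal F_i$ with $w=\Pr(\chi_i=1\mid\mathcal F_i)>0$. Draw $a,a'$ independently from the law of $a_i$ given this value and $\chi_i=1$.

A ternary Hamming ball of radius $\theta K$ has at most $e^{h(\theta)K}$ points. So $a,a'$ differ in fewer than $\theta K$ places with probability at most $e^{-\tau K/4}/w\le q^{-p}/w$.

Otherwise, let $J$ be the set where they differ. If they produce the same row of $Z$, then every coordinate of the Gaussian vector $B^\top\operatorname{diag}(a-a')S'$ lies within 1 of $q\mathbb Z$. The entries of $a-a'$ have modulus at least 1 on $J$. By regularity, at least $p-p/L$ coordinates therefore have standard deviation at least $q\sqrt{r\theta}/2$ given the earlier coordinates. Such a Gaussian lies within 1 of $q\mathbb Z$ with probability at most $C/q$, whatever its mean.

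Since $q^{1/L}\le e$, the collision probability averaged over $S'$ is at most $q^{-p}(C^p+1/w)$.

Let $d_i$ be the deficiency of row $i$ of $Z$ under its law given the realized $(\mathcal F_i,\chi_i)$. Entropy is at least minus the logarithm of the collision probability. Jensen's inequality and $w\ln(1/w)\le1$ then give $\mathbb E_{S'}\mathbb E[\chi_id_i]\le Cp$. Also $\Pr(\|S'\|>e^L)\le1/4$. By Markov's inequality, we can fix $S'$ with
$$\|S'\|\le e^L,\qquad\sum_{i\le p}\mathbb E[\chi_id_i]\le Cp^2 .$$

*Step 5: adding copies.* The variables $(\mathcal F_i^g,\chi_i^g)_{g\le G}$ determine all the $Y^g$ and the first $i-1$ rows of $\sum_gZ^g$. Given these variables, the $i$th rows of the $Z^g$ are independent. Their sum has deficiency at most
$$\min_gd_i^g\le\sum_g\chi_i^gd_i^g+pL\cdot\mathbf 1[\chi_i^g=0\text{ for all }g].$$
By the chain rule, the total deficiency is at most $GCp^2+(1-\tau/3)^Gp^2L$. Choose $G$ with $(1-\tau/3)^G\le\delta/16$. ∎

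**Lemma 3.** *There are constants $c'>0$ and $L_*$ such that, for $L\ge L_*$, a design of length $L$ and efficiency $\alpha\le1-\delta$ yields a design of length $2L$ and efficiency at least $\alpha+c'$.*

*Proof.* Let $X$ be the output and $Y=\lfloor X\rceil$. Take $S'$ from Lemma 2, and put $X'=U\operatorname{diag}(S')V$ with the same $U,V$. Let $X^\circ$ be an independent copy of $X$. All three matrices have rms at most $e^L$. Define
$$Q=[X^\circ],\qquad T_0=[qX],\qquad T_1=[qX]+[X'],$$
$$\Delta=\max_{\iota\in\{0,1\}}H(Q+T_\iota\mid Y)-H(Q).$$
We first show that $\Delta$ is of order $LD$.

Let $\Gamma$ be the group of signed row and column permutations. It contains negation and preserves the law of $Q$. So every pair $(\gamma T_\iota,Y)$ with $\gamma\in\Gamma$ satisfies the hypothesis of Lemma 1.

Let $P_1,P_2$ be diagonal sign matrices whose first $p$ entries are $1$ and whose other entries are $-1$. Then
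$$(I+P_1)(T_1-T_0)(I+P_2)$$
equals $4Z$ on the corner and zero elsewhere. It is a sum of eight variables of the form $\gamma T_\iota$.

Cover the $M\times N$ grid by $n_0\le4D/p^2$ squares of side $p$, allowing overlaps. On each square, place a sum of $G$ fresh copies of $4Z$. The total is a sum of $m=8Gn_0$ variables to which Lemma 1 applies, and $m$ is bounded by a constant.

Multiplication by 4 is invertible modulo $q$, and adding the squares is a surjective homomorphism onto $\mathbb G$. By Lemma 2, the total has conditional deficiency at most $D(\delta L/4+C)$. Now apply Lemma 1 with $t=\lceil4m/\delta\rceil$. Since $H(Q)\le(1-\delta)LD$ and $L-2\le\ln q\le L$, we get
$$(1-\delta/4)LD-CD\le(1-\delta)LD+mt\Delta+\delta LD/4 .$$
For large $L$, this gives $\Delta\ge\delta LD/(4mt)$.

Take the maximizing $\iota$ and the new design $(qS+\iota S',S)$. Its norm is at most $qe^L+2e^L\le e^{2L}$, and its rounded output is $Y^*=\lfloor qX+\iota X'+X^\circ\rceil$. Both integer matrices
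$$Y-\lfloor Y^*/q\rceil\qquad\text{and}\qquad Y^*-\lfloor qX\rceil-\iota\lfloor X'\rceil-\lfloor X^\circ\rceil$$
have rms $O(1)$. By (F1),
$$\begin{aligned}H(Y^*)&\ge H(Y)+H(Y^*\mid Y)-O(D)\\&\ge H(Y)+H(Q+T_\iota\mid Y)-O(D)\\&\ge2H(Y)+\Delta-O(D).\end{aligned}$$
Dividing by $2LD$ proves the lemma. ∎

To prove Theorem 3, start from $S=0$ at an integer length at least $\max(L_0,L_*)$. Apply Lemma 3 until the efficiency exceeds $1-\delta$. This takes at most $1+1/c'$ doublings. Only finitely many lengths occur, so one $N_0$ serves for all of them. ∎

### S1.3 Proof of Theorem 1

From here on, $C$ and implied constants depend only on $A$ and $r$. We begin with coarse estimates, which pay only for lower-order terms. The sampling in (b) and (c) is Maurey's empirical method.

**Lemma 4.**

*(a) If $m\le n$ and $\kappa\ge1$, the Frobenius norm of an $m\times n$ matrix can be reduced by a factor $\kappa$ by subtracting $\lceil16m\ln(en/m)\ln\kappa\rceil$ ternary components.*

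*(b) For large $L$, every $E\in\mathbb R^{M\times N}$ can be written as $\hat E+E'+E''$ with*
$$\operatorname{trk}\hat E\le CN\big(1+\|E\|_F/\sqrt D\big),\qquad\max_{i,j}|E'_{ij}|\le L^2,\qquad\|E''\|_F\le e^{-L}\sqrt D .$$

*(c) For every $E\in\mathbb R^{M\times N}$ there is $\hat E$ with $\operatorname{trk}\hat E\le CN$ and $\|E-\hat E\|_2\le2\|E\|_F/\sqrt N$.*

*Proof.* (a) For a matrix $R$, let $\sigma$ be the maximum of $u^\top Rv/(\|u\|\|v\|)$ over non-zero ternary $u,v$. Take any $i\times j$ submatrix, and apply (F4) to the matrix of its normalized columns. This shows that its column norms sum to at most $2\sigma\sqrt{ij}$. So some column has squared norm at most $4\sigma^2i/j$. Likewise, some row has squared norm at most $4\sigma^2j/i$.

Delete such columns until the matrix is square, and then delete a row and a column at a time. This gives
$$\|R\|_F^2\le4\sigma^2m\ln(n/m)+8\sigma^2m\le8\sigma^2m\ln(en/m).$$
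Subtracting the best component lowers $\|R\|_F^2$ by $\sigma^2$. Iteration proves (a).

(b) By (a), we may assume $\|E\|_F\le\sqrt D$. Call a row or column *heavy* if its squared norm exceeds $LN$. There are at most $M/L$ of each kind. By (a), their intersection can be approximated within $e^{-L}\sqrt D/2$ using $O(N)$ components.

The rest of $E$ is the sum of a matrix with no heavy row and a matrix with no heavy column. By (F4), it equals $4\sqrt{LN}\,\mathbb E[uv^\top]$. Replace the expectation by an average of $N$ independent samples. By Hoeffding's inequality, each entry $x$ of the error satisfies $\Pr(|x|>y)\le2e^{-y^2/(32L)}$. For large $L$, this gives $\mathbb E[x^2\mathbf 1_{|x|>L^2}]\le e^{-2L}/4$.

So for some sample, the error entries above $L^2$ have Frobenius norm at most $e^{-L}\sqrt D/2$. Put these, and the error on the heavy block, into $E''$. Put the other error entries into $E'$.

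(c) Pad $E$ to size $N\times N$, scale it so that $\|E\|_F=\sqrt N$, and set $E_0=E$. Suppose that $\|E_j\|_F\le4^{-j}\sqrt N$. Let $R$ be the part of the SVD of $E_j$ with singular values above $2^{-j}$. Its rank $\rho$ is at most $4^{-j}N$.

Write $R=PQ^\top$ with $\|P\|_F^2=\|Q\|_F^2=\nu\le\sqrt\rho\,\|R\|_F$, and put $\theta=2^{-j/2}$. At most $\theta N$ rows of each factor have squared norm above $\nu/(\theta N)$. They index a strip of rows and a strip of columns of $R$. By (a), these strips can be approximated within $\|R\|_F/8$ using $O(\theta N\ln(e/\theta))$ components.

By (F4), the rest of $R$ equals $\frac{2\nu}{\theta N}\mathbb E[uv^\top]$. An average of $t$ samples has expected squared error at most $4\rho\|R\|_F^2/(\theta^2t)$. So $t=\lceil256\rho/\theta^2\rceil$ components suffice for error $\|R\|_F/8$.

Let $E_{j+1}$ be the total error in approximating $R$. Then $\|E_{j+1}\|_F\le\|E_j\|_F/4$. The process ends once $4^j>N$, since then $R=0$. It uses $\sum_jO((j+1)2^{-j/2}N)=O(N)$ components. The discarded parts $E_j-R$ have operator norms summing to at most $\sum_j2^{-j}=2$. ∎

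Next we turn nearly full entropy into near uniformity. For a random matrix, let $|X|_\psi$ be the least $t$ such that $\mathbb E e^{|X_{ij}|/t}\le2$ for all $i,j$. This is a norm.

**Lemma 5.** *Let $\eta\in(0,1)$ and $\zeta=\eta^2/64$, and let $N$ be large in terms of $\eta$ and $L$. Suppose that $Z\in\mathbb G$ has $\operatorname{def}(Z)\le\zeta D\ln q$. Then $Z$ can be coupled with integer matrices $\Xi,F$ such that $Z+\Xi+F$ is uniform in $\mathbb G$, and*
$$\mathbb E\operatorname{trk}\Xi\le C\eta NL,\qquad|\Xi|_\psi\le CqL,\qquad|F_{ij}|\le q/2,\qquad\operatorname{rms}F\le1 .$$

*Proof.* Let $z_j$ be the columns of $Z$, and put $\theta=\eta/32$. Let $\phi_j=\ln(q^M\Pr(z_j\mid z_1,\dots,z_{j-1}))$, evaluated at the realized columns. Call column $j$ *bad* if $\phi_j>\theta M\ln q$.

We have $\sum_j\mathbb E\phi_j=\operatorname{def}(Z)$. The negative part of $\phi_j$ has mean at most 1, since $\Pr(\phi_j\le-x)\le e^{-x}$. So the expected number of bad columns is at most
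$$\frac{\zeta D\ln q+N}{\theta M\ln q}\le\eta N .$$
Replace each bad column by a fresh uniform vector. By (1), this adds a matrix of expected ternary rank $O(\eta NL)$, with entries at most $q/2$. Given $z_1,\dots,z_{j-1}$, the law $\mu$ of the new column $j$ has all masses at most $2q^{-(1-\theta)M}$. By Parseval's identity, $\sum_\xi|\hat\mu(\xi)|^2\le2q^{\theta M}$.

Now add an independent TSVD $U'\operatorname{diag}(S')V'$ of rank $K'=\lceil\eta M\ln q\rceil$, with all entries independent. The entries of $U'$ are Bernoulli with mean $\omega=24/(\eta M)$, those of $S'$ are uniform residues, and those of $V'$ are uniform signs. Each entry of the product is bounded by $q/2$ times a binomial variable of mean at most $25L$. Hence the sum $\Xi$ of our two modifications satisfies the stated bounds.

Given $U',S'$, the added columns are independent with a common law $\nu$. For $x\not\equiv0$, the mean of $\cos^2(2\pi sx/q)$ over $s\in\mathbb Z_q$ is $1/2$. So, with $u$ a column of $U'$,
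$$\mathbb E|\hat\nu(\xi)|^2=\big(1-\tfrac12\Pr(\langle\xi,u\rangle\not\equiv0)\big)^{K'} .$$

Let $|\xi|$ be the support size of $\xi$. Choose $n=\min(|\xi|,\lfloor1/(2\omega)\rfloor)$ coordinates in the support, and condition on the other entries of $u$. If their contribution is non-zero, the sum stays non-zero when all $n$ chosen entries vanish. If it is zero, the sum becomes non-zero when exactly one chosen entry is 1. Each of these events has probability at least $n\omega/2\ge\min(|\xi|\omega/2,1/8)$. Therefore
$$\mathbb E|\hat\nu(\xi)|^2\le q^{-6|\xi|}+q^{-2\theta M},$$
and Parseval's identity gives
$$\mathbb E\,q^M\|\mu*\nu\|_2^2\le(1+q^{-5})^M+2q^{-\theta M}\le e^{2Mq^{-5}} .$$

By the collision bound and Jensen's inequality, column $j$ of $Z+\Xi$ has deficiency at most $2Mq^{-5}$, given $U',S'$ and all variables defining the earlier columns. The chain rule gives $\operatorname{def}(Z+\Xi)\le2Dq^{-5}$.

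By (F3), changing an expected $Dq^{-5/2}$ entries makes $Z+\Xi$ uniform. The lifted change $F$ has $(\operatorname{rms}F)^2\le q^{-1/2}/4$. ∎

We now fix the parameters in order. Take $\eta$ small and $\zeta=\eta^2/64$. Apply Theorem 3 with $\delta=\zeta/2$ and with $L_0$ large in terms of $\eta$. Take $N$ large enough for every $L\le L_1$. By (F1), the output $X$ of the resulting design has $\operatorname{def}([X])\le\zeta D\ln q$.

**Lemma 6.** *Let $R$ be a random integer matrix with entries bounded by $2q$ and $\operatorname{def}(R\bmod q)\le\zeta D\ln q$. On an extension of its probability space, there are factors $U,V$ with independent $\pi_r$ entries, possibly dependent on $R$, such that*
$$R=U\operatorname{diag}(S)V+\Psi+F,\qquad\mathbb E\operatorname{trk}\Psi\le C\eta NL,\qquad\operatorname{rms}F\le4 .$$

*Proof.* Apply Lemma 5 to $R$ and to $[X]$, and glue the two couplings along their uniform elements. That is, first sample $(\Xi_1,F_1)$ given $R$. Then sample $(U,V,\Xi_2,F_2)$ from its conditional law given the resulting uniform element. This preserves the law of $(U,V)$ and gives
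$$R+\Xi_1+F_1=\lfloor X\rceil+\Xi_2+F_2+qJ$$
for an integer matrix $J$ of carries.

Hoeffding's inequality gives $|X|_\psi\le C\|S\|\le Cq$, so $|J|_\psi\le CL$. Let $J'$ keep the entries of $J$ of modulus at most $L^3$. Then $q\operatorname{rms}(J-J')\le e^{L-\Omega(L^2)}\le1$. By (1), $\operatorname{trk}J'=O(N\ln L)$, which is $O(\eta NL)$ for large $L_0$. Take
$$\Psi=\Xi_2-\Xi_1+qJ',\qquad F=\lfloor X\rceil-X+F_2-F_1+q(J-J').\qquad∎$$

*Proof of Theorem 1.* Scale $W$ so that $\|W\|_F=\sqrt D$. Put $\lambda=L^2/q$ and $G=\lceil1/\zeta\rceil$. Let $\Theta_0=0$, and let $\Theta_1,\dots,\Theta_G$ be lifts of independent uniform elements of $\mathbb G$.

Let $Z\in\mathbb G$ be any random variable, even one that depends on the $\Theta_g$. The $G+1$ variables $Z+\Theta_g$ determine $\Theta_1,\dots,\Theta_G$, so their entropies sum to at least $GD\ln q$. Hence
$$\operatorname{def}(Z+\Theta_g)\le\zeta D\ln q\quad\text{for some non-random }g\in\{0,\dots,G\}.\tag{S2}$$

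We construct random matrices $E_t$ with $\operatorname{rms}E_t\le5$, starting from $E_0=W$. Write $E_t=\hat E_t+E_t'+E_t''$ by Lemma 4(b). The entries of $E'_t/\lambda$ are bounded by $q$. By (S2), there is $g(t)$ such that Lemma 6 applies to $\lfloor E_t'/\lambda\rceil+\Theta_{g(t)}$. It gives
$$\lfloor E_t'/\lambda\rceil+\Theta_{g(t)}=X_t+\Psi_t+F_t,$$
where $X_t$ is a copy of the design's output. Define $E_{t+1}$ by
$$E_t=\hat E_t+\lambda\big(X_t+\Psi_t-\Theta_{g(t)}\big)+\lambda E_{t+1}.$$
Then $\operatorname{rms}E_{t+1}\le4+\tfrac12+e^{-L}/\lambda\le5$.

After $n=\lceil\ln(1/\epsilon)/\ln(1/\lambda)\rceil$ rounds,
$$W=\sum_{t<n}\lambda^{t+1}X_t+\sum_{t<n}\lambda^t\big(\hat E_t+\lambda\Psi_t\big)-\sum_{g=1}^G\Big(\sum_{t:\,g(t)=g}\lambda^{t+1}\Big)\Theta_g+\lambda^nE_n.\tag{S3}$$
By Lemma 4(a), an expected $O(N)$ further components reduce $\|E_n\|_F$ to at most $\sqrt D$. The relative Frobenius error is then at most $\epsilon$ in every outcome.

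It remains to count components. The first sum in (S3) has $K_0=nLk$ of them. Since $\ln(1/\lambda)=L-O(\ln L)$, for large $L_0$ and $N$ and small $\epsilon$ we have
$$K_0\le(1+C\eta)\frac{MN\ln(1/\epsilon)}{h(r)(M+N)}.$$
The number $\nu$ of non-zero entries in their factors has mean $rK_0(M+N)$, because each round preserves the law of its factors.

Let $K_1$ count all the other components. By (1), each $\Theta_g$ costs $O(NL)$, whatever its coefficient. If $\epsilon$ is small enough that $n\ge G/\eta$, then
$$\mathbb EK_1\le CN(n+n\eta L+GL)\le C\eta K_0 .$$
So some outcome satisfies
$$\frac{\nu}{r(M+N)}+\frac{K_1}{\sqrt\eta}\le(1+C\sqrt\eta)K_0 .$$
Padding with zero components gives non-zero rate at most $r$ and rank at most $(1+C\sqrt\eta)K_0$. Since $L\le L_1$, the required bound on $\epsilon$ does not depend on $M$ or $N$.

For the operator norm, run this construction with $\epsilon/2$. The residual has Frobenius norm at most $\frac\epsilon2\sqrt N\|W\|_2$. Lemma 4(c) brings its operator norm down to $\epsilon\|W\|_2$, at an additional rank of $O(N)$.

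Finally, for the finitely many excluded sizes, the entry-by-entry representation is exact and has rank at most $\lceil MN/r\rceil$ after padding. This meets the bound once $\epsilon$ is small. As $\eta$ was arbitrary, the theorem follows. ∎

### S1.4 Proof of Corollary 2

Apply Theorem 1 in the Frobenius norm with $\epsilon=1/(\Lambda\sqrt D)$. Since $\ln N=o(\ln\Lambda)$, the resulting rank $K$ obeys the stated bound, and every entry of the error is at most 1.

Round $S$ to integers. The residual is now an integer matrix with entries at most $1+K/2$. By (1), it has an exact TSVD with integer scales and $O(N\ln(K+3))=o(N\ln\Lambda)$ components. Append these and pad.

Conversely, a subspace of dimension at most $K$ projects injectively onto some set of at most $K$ coordinates. It therefore contains at most $(2\Lambda+1)^K$ of the integer matrices in question. By the count of factors in section S1.1, representing all of them requires
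$$e^{h(r)K(M+N)}(2\Lambda+1)^K\ge(2\Lambda+1)^{D}.$$
Since $\ln\Lambda=o(N)$, this gives the matching lower bound. ∎
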